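# Dynamic online convex optimization under partial Slater conditions: the achievable region of long-term constraint violations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for online convex optimization with $m$ time-varying long-term constraints usually treat the Slater condition as all or nothing and give every constraint the same bound. We characterize the vectors of individual violations that can be guaranteed independently of the dimension. The functions are convex, bounded and Lipschitz, and the benchmark is feasible in each round and has path length at most a known $P$. Suppose that some point is always feasible, and let $\sigma(q)$ be the largest $q$-weighted average of margins that one point keeps in all rounds. For a regret budget $\sqrt{(1+P)T}\le R<T$, violation budgets $B_1,\dots,B_m$ are governed by the test

$$\sum_k q_kB_k\ \ge\ \max\Big\{\min\{\sqrt T,\,1/\sigma(q)\},\ \sqrt{(1+P)T}-R\sigma(q)\Big\}\quad\text{for all probability vectors }q. \tag{1}$$

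In high dimension, the test is necessary up to absolute constants. If it holds, a first-order algorithm that does not know the margins has regret $O(R)$ and violates constraint $k$ by $O(B_k\sqrt{\log T})$ on every time window, with no dependence on $m$. The factor $\sqrt{\log T}$ cannot be improved in general, even for two constraints. The results extend to all monotone norms of the violation vector and to drifting feasible points.

**Keywords:** Constrained online convex optimization; Dynamic regret; Virtual queues; Slater condition; Lower bounds

## 1. Introduction

In online convex optimization (OCO) with long-term constraints, a learner picks an action $a_t$ and then meets a loss $l_t$ and constraints $h_{t,1},\dots,h_{t,m}$. It should compete with a moving benchmark while keeping each sum $\sum_t h_{t,k}(a_t)$ small.

Ding et al. [1] asked how much the Slater condition is worth in this problem. Their virtual-queue algorithm has a parameter $\delta\in(0,1)$. Its violation is $O(\max(T^\delta,T^{1-\delta}))$ if one point satisfies all constraints strictly, and $O(T^{1-\delta/2})$ if that point merely satisfies them.

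A system with several constraints need not fit either case well. Some constraints may have ample slack and others none, and slack in one may be available only at the expense of another. The full question is therefore which *vectors* of violations can accompany a given regret. This paper answers it, in the dimension-free setting, up to a factor $\sqrt{\log T}$.

### 1.1. Motivating examples

*Energy and throughput.* An edge device can always save energy by idling, but idling breaks a throughput requirement that has no slack. Its battery is small and its job buffer is large. The designer needs to know which pairs of sizes suffice, and a common bound on both violations does not say.

*One tight constraint spoils the others.* Run the algorithm of [1] on $[0,1]$ from $a=1$, with loss $-a$ and its loss weight $V=T^{1-\delta}$. Let $T$ be even and $\eta=T^{-\delta/2}$. Use the constraints $((a-1)/2,\ \eta a)$ for $T/2$ rounds, and $(a-1/2,\ -a)$ afterwards. The point $0$ is always feasible and has margin $1/2$ in the first constraint.

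The iterate stays at $1$ while $-V+Q_1h'_1+Q_2h'_2\le0$, where $Q_1,Q_2$ are the virtual queues. This holds in the first half, at the end of which $Q_1=0$ and $Q_2=\eta T/2$. It holds for $\lfloor\eta T/4\rfloor$ further rounds, since $Q_1\le Q_2$ there. The first constraint is thus violated by $\Omega(T^{1-\delta/2})$ despite its margin. Corollary 2 below gives it $O(1)$.

### 1.2. Contributions

All results are under Assumptions 1 and 2, with the horizon and the path-length bounds known.

1. We give an algorithm with one scalar virtual queue. It meets any budgets that pass (1), up to a factor $12$ in regret and $O(\sqrt{\log T})$ in violation, without knowing the margins (Theorem 3).
2. We show that (1) is necessary up to constants for the rescaled margins of *every* fixed constraint system, in dimension larger than $T$ (Theorem 4).
3. We show that the worst-case gap between the test and what can be achieved is exactly $\Theta(\sqrt{\log T})$ (Theorem 5).
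4. If a fixed point has known margins $\lambda_k\ge0$, every constraint with $R\lambda_k\ge\sqrt{(1+P)T}$ gets violation $O(1/\lambda_k)$, whatever the other margins are (Corollary 2).

Section 2 reviews earlier work. Section 3 states the problem and the algorithm, Section 4 contains the proofs, and Section 5 concludes.

## 2. Related work

Mahdavi et al. [2] studied fixed long-term constraints and used tightening to remove the violation at the final round. Neely and Yu [3] treated time-varying constraints with virtual queues under the Slater condition, and [1] carried this method to dynamic benchmarks. Constant violation is known under the Slater condition for fixed constraints [4], and under a strengthened Slater condition for time-varying ones [5].

Without margins, Sinha and Vaze [6] obtained $O(\sqrt T)$ static regret with $O(\sqrt T\log T)$ violation; see also [7]. Supantha and Sinha [8] obtained optimal dynamic regret for all path lengths at once. Both [6] and [8] bound the sum of positive parts, which is a stricter measure than ours, but their bounds do not improve for a constraint that has slack. In the plane, violation below $\sqrt T$ is possible [9], so lower bounds like ours need a condition on the dimension. We know of no earlier characterization of the achievable violation vectors.

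**Table 1.** Here $W=\sqrt{(1+P)T}$, and $P^*$ is the path length of the per-round minimizers.

| Ref. | Margins | Regret | Violation of constraint $k$ |
|---|---|---|---|
| [1] | all positive | $O(\max(T^\delta(1+P),T^{1-\delta}))$ | $O(\max(T^\delta,T^{1-\delta}))$ |
| [1] | none | same | $O(T^{1-\delta/2})$ |
| [6] | none | $O(\sqrt T)$, static | $O(\sqrt T\log T)$ |
| [8] | none | $O(W)$ | $O(\sqrt{(1+P^*)T})$ |
| Cor. 1 | arbitrary, unknown | $12R$ | $O(B_k\sqrt{\log T})$ if $B$ passes (1) |
| Cor. 2 | known $\lambda_k\ge0$ | $12R$ | $O(\min\{\sqrt T,1/\lambda_k\}+[W-R\lambda_k]_+\sqrt{\log T})$ |

Several ingredients are borrowed. Test (1) has the form of Blackwell's half-space criterion [10], and the second motivating example resembles the way heavy-tailed traffic harms other queues under max-weight scheduling [11]. Our trackers take Polyak steps [12], which were used for constrained OCO in [13]. The exponential weight comes from [6], and we apply it to the squared violations considered in [14]. A separate recovery mode appears in [15]. Hiding a sign in a fresh coordinate in each round is a standard lower-bound device, and the use of blocks follows [16]. The new elements are the characterization, the counting rule in Algorithm 1, and the construction in Theorem 5.

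## 3. Problem statement and new algorithm

### 3.1. OCO with individual long-term constraints

We write $\preceq$ for the componentwise order, $\mathbf 1$ for the all-ones vector, $\Delta$ for the probability simplex in $\mathbb R^m$, and $\Pi$ for Euclidean projection onto the decision set $\mathcal A$. The path length of a sequence is $\mathrm{len}(u)=\sum_t\|u_{t+1}-u_t\|$. Fix $T\ge2$ and $0\le P_0\le P\le T-1$, and put

$$W=\sqrt{(1+P)T},\qquad \omega=1+2P_0 .$$

**Assumption 1.** The set $\mathcal A\subset\mathbb R^d$ is compact and convex, with diameter at most $1$. The functions $l_t$ and $h_{t,k}$ are convex and have subgradients of norm at most $1$ at every point of $\mathcal A$. Moreover, $|h_{t,k}|\le1$.

After playing $a_t$, the learner sees $h_t(a_t)\in\mathbb R^m$ and such subgradients $l'_t,h'_{t,k}$ at $a_t$. A *benchmark* is a sequence $u$ in $\mathcal A$ with $\mathrm{len}(u)\le P$ and $h_t(u_t)\preceq0$ for all $t$. Define

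$$\mathrm{Reg}=\max_{u}\sum_{t=1}^T\big(l_t(a_t)-l_t(u_t)\big),\qquad \mathrm{Vio}_k=\max_{I}\sum_{t\in I}h_{t,k}(a_t),$$

where $u$ ranges over benchmarks and $I$ over time intervals, including the empty one. Thus $\mathrm{Vio}_k$ is the peak length of a queue fed by constraint $k$.

**Definition 1** (Margin set). Let $\Lambda$ be the set of $\mu\in\mathbb R^m$ for which some sequence $z$ in $\mathcal A$ has $\mathrm{len}(z)\le P_0$ and $h_t(z_t)\preceq-\mu$ for all $t$. For $q\in\Delta$, let $\sigma(q)=\max_{\mu\in\Lambda}\langle q,\mu\rangle$.

The set $\Lambda$ is closed, convex and downward closed. Margins may be negative, so $\Lambda$ also records how slack in one constraint trades against violation of another.

**Assumption 2.** $0\in\Lambda$.

It follows that $0\le\sigma\le1$. For $P_0=0$, the assumption asks for a common feasible point, and the Slater condition of [1] reads $\lambda\mathbf 1\in\Lambda$. For $P_0=P$, it only asks that a benchmark exist.

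A norm $N$ on $\mathbb R^m$ is *monotone* if $0\preceq v\preceq v'$ implies $N(v)\le N(v')$. Put $N^*(q)=\max\{\langle q,c\rangle:c\succeq0,\ N(c)\le1\}$.

**Definition 2.** For a regret budget $R\ge W$, let

$$\psi(q)=\max\Big\{\min\Big\{\sqrt{\omega T},\frac{\omega}{\sigma(q)}\Big\},\ W-R\sigma(q)\Big\},\qquad \Gamma=\max_{q\in\Delta}\frac{\psi(q)}{N^*(q)}, \tag{2}$$

where $\omega/0=\infty$. If $R\ge T$, the term $W-R\sigma(q)$ is omitted, because every algorithm has $\mathrm{Reg}\le T$.

For $P_0=0$, $R<T$ and $N(v)=\max_k|v_k|/B_k$, the inequality $\Gamma\le1$ is test (1).

### 3.2. An algorithm with one virtual queue

Let $\hat h_{t,k}(y)=h_{t,k}(a_t)+\langle h'_{t,k},y-a_t\rangle$, so that $\hat h_t\preceq h_t$ on $\mathcal A$.

A *tracker* has a rate $\theta\ge0$, a nonempty compact convex set $\mathcal K\subset\mathbb R^m_+$, and a current point $y\in\mathcal A$. It tries to lower all constraints by $\theta$, in return for a charge from $\mathcal K$. Let

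$$f_t(y)=\min_{c\in\mathcal K}\max_k\{\hat h_{t,k}(y)+\theta-c_k\}.$$

This function is convex and $1$-Lipschitz on $\mathbb R^d$. When the tracker is updated in round $t$, its *error* is $e=[f_t(y)]_+$ and its *charge* $\kappa$ is a minimizing $c$. Hence

$$\hat h_t(y)\preceq(e-\theta)\mathbf 1+\kappa. \tag{3}$$

It then moves to $\Pi(y-e f_t'(y))$, where $f_t'(y)$ is a subgradient. The tracker is *valid* if $\theta\mathbf 1\in\Lambda+\mathcal K$.

**Algorithm 1.** Let $J=\lfloor\log_4T\rfloor$. The inputs are $T,P,P_0,R$ and nonempty compact convex sets $\mathcal C_*,\mathcal C_0,\dots,\mathcal C_J\subset\mathbb R^m_+$.

*Initialization.* Create a base tracker $y_*$ with rate $\theta_*=W/R$ and set $\mathcal C_*/R$. If $R\ge T$, use $\theta_*=0$ and $\mathcal C_*=\{0\}$ instead. For each level $0\le j\le J$, create a tracker $y_j$ with rate $\theta_j=8\sqrt\omega\,2^{-j}$ and set $4^{-j}\mathcal C_j$. Start the trackers and a further point $x$ anywhere in $\mathcal A$. Set $\Phi=1$ and $Q=D=0$.

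*Optimization round* (if $Q\le0$ and $R<T$).

1. Play $a_t=x$. Let $v=\max_k[h_{t,k}(x)]_+$, attained at $k$.
2. Set $Q\leftarrow Q+v$ and $\Phi\leftarrow\Phi\exp\big(v^2/(8+8P)\big)$.
3. Set $x\leftarrow\Pi\big(x-\frac v2h'_{t,k}-\frac{1+P}{R\Phi}l'_t\big)$.

*Repayment round* (otherwise).

1. If $D=0$, put $r=0$ and $j=0$. Otherwise let $r\in[D,2D)$ be an integer power of two. If this is the $n$-th repayment round with this value of $r$, put $j=\lfloor\log_4n\rfloor$.
2. Put $p=r/\theta_j$ and play $a_t=(1-p)y_*+py_j$.
3. Update these two trackers, obtaining errors $e_*$ and $e_j$.
4. Set $D\leftarrow(1-p)e_*+pe_j$ and $Q\leftarrow Q-(1-p)\theta_*$.

**Remark 1.** The virtual queue $Q$ holds the violation caused by optimizing. Repaying it creates a tracking error $D$, which is cancelled in the next repayment round. The counting rule in step 1 sends the $n$-th error of a given size to a tracker of rate about $\sqrt{\omega/n}$. Rare errors therefore go to fast, expensive trackers, and frequent errors go to slow, cheap ones.

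## 4. Algorithm analysis

We begin with four lemmas.

**Lemma 1** (Validity). *A tracker is valid if $\theta\le\sigma(q)+\max_{c\in\mathcal K}\langle q,c\rangle$ for all $q\in\Delta$.*

*Proof.* The set $\Lambda+\mathcal K$ is closed, convex and downward closed. If it missed $\theta\mathbf 1$, a hyperplane with nonnegative normal would strictly separate the two. Normalizing the normal gives a $q\in\Delta$ that contradicts the hypothesis. □

**Lemma 2** (Telescoping). *For $0<\Phi_1\le\dots\le\Phi_n$ and points $x_i,u_i\in\mathcal A$,*

$$\sum_{i=1}^n\Phi_i\big(\|x_i-u_i\|^2-\|x_{i+1}-u_i\|^2\big)\le\Phi_n\big(1+2\,\mathrm{len}(u)\big).$$

*Proof.* Put $u_{n+1}=u_n$ and $d_i=\|x_i-u_i\|^2\in[0,1]$. The $i$-th bracket is at most $d_i-d_{i+1}+2\|u_{i+1}-u_i\|$. Summation by parts gives $\sum_i\Phi_i(d_i-d_{i+1})\le\Phi_n$. □

We apply this lemma along subsequences of rounds. Passing to a subsequence does not increase path length.

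**Lemma 3** (Tracking errors). *Each error of a valid tracker is at most $1$, and its squared errors sum to at most $\omega$.*

*Proof.* Validity and $\hat h_t\preceq h_t$ give a sequence $z$ with $\mathrm{len}(z)\le P_0$ and $f_t(z_t)\le0$. Since $f_t$ is $1$-Lipschitz, $e\le1$. If $e>0$, convexity gives $\langle f_t'(y),y-z_t\rangle\ge e$. The new point $y^+$ therefore satisfies

$$\|y^+-z_t\|^2\le\|y-z_t\|^2-2e^2+e^2 .$$

Now apply Lemma 2 with unit weights. □

The next lemma is the central step. There are $J+1$ level trackers, each with its own errors, and those errors must be repaid in turn. The counting rule keeps this feedback bounded independently of $J$.

**Lemma 4** (Counting rule). *Suppose that in the first $n-1$ repayment rounds, the squared errors of each tracker sum to at most $\omega$. Over the first $n$ repayment rounds, let $\pi_j$ be the largest weight $p$ given to level $j$, and $w_j$ the sum of these weights. Both are zero for an unused level. Then*

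$$\sum_j\pi_j^2\le\frac14,\qquad w_j\le6\cdot4^j\pi_j .$$

*In particular, $p\le1/2$ and the played points lie in $\mathcal A$.*

*Proof.* We prove the first bound by induction on $n$. For $n=1$ we have $p=0$.

Let $D_i$ be the value of $D$ after repayment round $i$, and let $\pi'$ be the vector of largest weights in the first $n-1$ rounds. By induction, $\|\pi'\|\le1/2$. The base errors have Euclidean norm at most $\sqrt\omega$. The weighted level errors $pe_j$ have squared norm at most $\sum_j(\pi_j')^2\omega$. Hence

$$\|(r_1,\dots,r_n)\|\le2\|(D_1,\dots,D_{n-1})\|\le2\sqrt\omega\,(1+\|\pi'\|)\le3\sqrt\omega .$$

Suppose a value $r>0$ occurs $n(r)$ times. It is sent only to levels with $4^j\le n(r)$, and its weight at level $j$ is $r2^j/(8\sqrt\omega)$. Therefore

$$\sum_j\pi_j^2\le\sum_r\ \sum_{j:\,4^j\le n(r)}\frac{r^24^j}{64\,\omega}\le\frac{1}{48\,\omega}\sum_r n(r)r^2\le\frac9{48}<\frac14 .$$

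For the second bound, each value $r>0$ is sent to level $j$ at most $3\cdot4^j$ times. The distinct positive weights at that level differ by powers of two, so they sum to at most $2\pi_j$. □

### 4.1. Performance with valid trackers

Put $L=1+\sqrt{8\ln(3+T/R)}$, and let $M$ be the sum of $1-p$ over all repayment rounds.

**Theorem 1** (Regret). *Let Assumptions 1 and 2 hold and $R\ge W$. Suppose that $p\le1/2$ in every repayment round, as is the case when all trackers are valid. Then $\mathrm{Reg}\le12R$ and $M\le LR$.*

*Proof.* Both claims are immediate if $R\ge T$, so let $R<T$. Fix a benchmark $u$ and put $\eta=(1+P)/R$. Index the optimization rounds by $i$, and let $\Phi_i$ be the value of $\Phi$ after step 2.

Convexity and feasibility of $u_i$ give $v_i\langle h'_{i,k},x_i-u_i\rangle\ge v_i^2$. The squared length of the step is at most $v_i^2/2+2\eta^2/\Phi_i^2$. Hence

$$\|x_{i+1}-u_i\|^2\le\|x_i-u_i\|^2-\frac{v_i^2}2-\frac{2\eta}{\Phi_i}\big(l_i(x_i)-l_i(u_i)\big)+\frac{2\eta^2}{\Phi_i^2}.$$

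Multiply by $\Phi_i\ge1$ and sum. Let $G$ be the regret against $u$ on these rounds, and $\Phi$ the final weight. By Lemma 2,

$$2\eta G+\tfrac12\sum_i\Phi_iv_i^2\le2(1+P)\Phi+2\eta^2T .$$

Since $1-e^{-s}\le s$, we have $\Phi_i-\Phi_{i-1}\le\Phi_iv_i^2/(8+8P)$. The second term on the left is thus at least $4(1+P)(\Phi-1)$, and

$$G\le R(2-\Phi)+W^2/R\le R(3-\Phi). \tag{4}$$

A benchmark exists by Assumption 2, and $G\ge-T$. So (4) gives $\Phi\le3+T/R$. By Cauchy–Schwarz, $\sum_iv_i\le W\sqrt{8\ln\Phi}$.

The queue always lies in $[-\theta_*,1]$, so $M\theta_*\le\sum_iv_i+\theta_*$. As $R\ge1$, this gives

$$M\le R\big(1+\sqrt{8\ln\Phi}\big)\le LR .$$

There are at most $2M$ repayment rounds, and each adds at most $1$ to the regret. Writing $s=\Phi-1\ge\ln\Phi$, we obtain

$$\mathrm{Reg}\le R\big(4-s+2\sqrt{8s}\big)\le12R .\qquad□$$

**Theorem 2** (Constraint violation). *Let Assumptions 1 and 2 hold, let $R\ge W$, and let all trackers be valid. Then there are $c_*\in\mathcal C_*$, $c_j\in\mathcal C_j$ and $\beta_j\ge0$ with $\sum_j\beta_j^2\le1$ such that*

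$$\mathrm{Vio}\preceq3\cdot\mathbf 1+3\sum_{j=0}^J\beta_jc_j+Lc_* .$$

*Proof.* Let $\Delta Q$ and $\Delta D$ be the changes of $Q$ and $D$ in a round. In an optimization round, $h_t(a_t)\preceq(\Delta Q)\mathbf 1$ and $\Delta D=0$.

In a repayment round, $h_t(a_t)=(1-p)\hat h_t(y_*)+p\hat h_t(y_j)$ because $\hat h_t$ is affine. Moreover, $p\theta_j=r$ is at least the old value of $D$. So (3) gives

$$h_t(a_t)\preceq(\Delta Q+\Delta D)\mathbf 1+(1-p)\kappa_*+p\kappa_j . \tag{5}$$

Sum over any interval. Since $Q\in[-1,1]$ and $D\in[0,1]$, the telescoping terms contribute at most $3\cdot\mathbf 1$. Charges are nonnegative, so we may bound them by their totals over all rounds.

By convexity, these totals equal $(M/R)c_*$ and $w_j4^{-j}c_j$ for some $c_*\in\mathcal C_*$ and $c_j\in\mathcal C_j$. Theorem 1 and Lemma 4 finish the proof, with $\beta_j=2\pi_j$. □

### 4.2. Performance without knowledge of the margins

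**Algorithm 2.** Given a monotone norm $N$, start with the guess $\gamma=N(\mathbf 1)$. Let $\mathcal B_\gamma=\{c\succeq0:N(c)\le\gamma\}$. Run Algorithm 1 with $\mathcal C_j=16\mathcal B_\gamma$ and, if $R<T$, with $\mathcal C_*=\mathcal B_\gamma$.

End the current epoch after any round in which some tracker has an error above $1$, or has accumulated squared errors above $\omega$. Then double $\gamma$ and restart the trackers, the counts and $D$. Keep $x$, $\Phi$ and $Q$.

**Theorem 3** (Main upper bound). *Under Assumptions 1 and 2, for every monotone norm $N$ and every $R\ge W$, Algorithm 2 satisfies*

$$\mathrm{Reg}\le12R,\qquad N(\mathrm{Vio})\le\big(14+192\sqrt{J+1}+2L\big)\Gamma=O\big(\sqrt{\log T}\big)\,\Gamma .$$

*Proof.* We first show that all trackers are valid when $\gamma\ge\Gamma$. In that case $\max_{c\in\mathcal B_\gamma}\langle q,c\rangle\ge\psi(q)$. The base tracker is valid by (2) and Lemma 1, or by Assumption 2 if $R\ge T$.

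For level $j$, put $\tau=2^j\le\sqrt T$. By Lemma 1 it suffices to show

$$\frac{8\sqrt\omega}{\tau}\le\sigma(q)+\frac{16\psi(q)}{\tau^2}.$$

If $\psi(q)\ge\sqrt{\omega T}$, the last term alone is large enough. Otherwise $\sigma(q)\psi(q)\ge\omega$, and the inequality of arithmetic and geometric means applies. By Lemma 3, an epoch with $\gamma\ge\Gamma$ is never ended early.

Next, $\langle q,\mathbf 1\rangle=1\le\psi(q)\le\Gamma N^*(q)$ for every $q\in\Delta$. Separation as in Lemma 1 gives $\mathbf 1\preceq c$ for some $c\in\mathcal B_\Gamma$, so $N(\mathbf 1)\le\Gamma$. Hence every guess is below $2\Gamma$, and the guesses sum to at most $4\Gamma$.

Lemma 4 makes no assumption on the errors of the last round it covers. It therefore applies to each whole epoch, and $p\le1/2$ throughout. Restarts do not affect $x$, $\Phi$ or $Q$, so the proof of Theorem 1 is unchanged.

In a round that ends an epoch, (5) stays true if the new value of $D$ is replaced by $3$. Indeed, $h_t(a_t)\preceq\mathbf 1$, the old $D$ is at most $1$, and $\Delta Q\ge-1$. Summing as in Theorem 2 bounds every interval by one nonnegative vector, whose norm has the following contributions:

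- The queue contributes at most $2N(\mathbf 1)\le2\Gamma$.
- The base charges contribute at most $2\Gamma M/R\le2L\Gamma$.
- In an epoch with guess $\gamma$, the terms $\Delta D$ contribute at most $3N(\mathbf 1)\le3\gamma$.
- In the same epoch, the level charges contribute at most $48\gamma\sum_j\beta_j\le48\sqrt{J+1}\,\gamma$.

Adding these proves the bound. □

### 4.3. Lower bounds

In this subsection, the algorithm may be randomized, may know the set $\Lambda$ below, and may see the whole functions after each round. We build instances whose diameter, constraint values and subgradients are at most $4$. We then *normalize* them by shrinking the decision set by a factor $4$ and dividing all functions by $16$. This gives Assumption 1.

**Theorem 4** (Necessity). *Let $g^0:\mathcal Z\to\mathbb R^m$, with $\mathcal Z\subset\mathbb R^{d_0}$, be any time-invariant constraint system that satisfies Assumption 1 and has a feasible point. Let $\Lambda$ be its margin set multiplied by $1/32$. Compute $\Gamma$ from $\Lambda$, and put $c_0=1/5000$.*

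*Consider the instances in dimension $d_0+T+1$ whose margin set contains $\Lambda$. If $R<T$, suppose that an algorithm has $\mathbb E\,\mathrm{Reg}\le c_0R$ on all of them. If $R\ge T$, let the algorithm be arbitrary. Then $\mathbb E\,N(\mathrm{Vio})\ge c_0\Gamma$ on one of them.*

*Moreover, every algorithm has $\mathbb E\,\mathrm{Reg}\ge W/32$ on one of them.*

For $P_0=0$, every margin set is that of a time-invariant system, namely $g^0_k=\max_th_{t,k}$. The theorem then covers all margin sets, up to the factor $1/32$.

*Proof.* Translate so that $0\in\mathcal Z$, and put $g=g^0/2$. Use the decision set

$$\{(s,w,y):\ 0\le s\le1,\ w\in s\mathcal Z,\ y\in\mathbb R^T,\ \|y\|\le1\},$$

whose diameter is at most $\sqrt6$. Define

$$F_k(s,w)=\sup_{z\in\mathcal Z}\{s\,g_k(z)+\langle g_k'(z),w-sz\rangle\}.$$

This function is convex and $2$-Lipschitz. On the decision set, it equals $s\,g_k(w/s)$ for $s>0$ and vanishes for $s=0$.

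Fix $q$ attaining $\Gamma$. Write $\sigma=\sigma(q)$ and $\sigma_0=16\sigma\le1/2$, so that $\langle q,F(s,w)\rangle\ge-s\sigma_0$. For every $\tau$ we have $\sum_{t\le\tau}\langle q,h_t(a_t)\rangle\le N^*(q)N(\mathrm{Vio})$. It therefore suffices to give, for each of the two terms of $\psi(q)$, a random instance on which such a sum has mean at least $c_0$ times that term.

Each instance starts with $b$ blocks of length $n$. Let $\rho=n^{-1/2}$, let $i(t)$ be the position of round $t$ in its block, and let $\xi_t$ be independent uniform signs. Let $Y_t$ be the unit vector whose first $n$ coordinates are $\rho$ times the signs of the block containing $t$. After the blocks, set $h_t=F$ and $l_t=0$, and keep $Y_t$ fixed.

After normalization, $\mathrm{len}(Y)\le b-1$. The action in round $t$ is independent of $\xi_t$, so $\xi_ty_{i(t)}$ has mean zero at that action.

*First term.* Take

$$b=\lfloor P_0\rfloor+1\ge\omega/3,\qquad n=\min\{\lfloor T/b\rfloor,\lfloor1/(4\sigma_0^2)\rfloor\}\ge1 .$$

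In the blocks, let $l_t=0$ and $h_t=F+(\rho-\xi_ty_{i(t)})\mathbf 1$. For each $z\in\mathcal Z$, the sequence $(1,z,Y_t)$ has constraint values $g(z)$. So the normalized margin set contains $\Lambda$. Also,

$$\mathbb E\sum_{t\le bn}\langle q,h_t(a_t)\rangle\ge b(\sqrt n-n\sigma_0)\ge\frac{b\sqrt n}2\ge\frac1{2\sqrt2}\min\Big\{\sqrt{bT},\frac b{2\sigma_0}\Big\}\ge\frac1{272}\min\Big\{\sqrt{\omega T},\frac\omega\sigma\Big\}.$$

Division by $16$ leaves a constant above $c_0$.

*Second term.* We may assume $R<T$ and $W>R\sigma$. Take $b=\lfloor P\rfloor+1$ and $n=\lfloor T/b\rfloor$. Then $bn\ge T/2$ and $b\sqrt n\ge W/2$. In the blocks, let

$$l_t=s,\qquad h_t=F+\big((1-s)\rho-\xi_ty_{i(t)}\big)\mathbf 1 .$$

The fixed points $(1,z,0)$ show that the normalized margin set contains $\Lambda$. The sequence $(0,0,Y_t)$ is a benchmark with zero loss. Hence $S=\mathbb E\sum_{t\le bn}s_t$ satisfies $S\le16c_0R\le bn/2$, and

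$$\mathbb E\sum_{t\le bn}\langle q,h_t(a_t)\rangle\ge\rho(bn-S)-\sigma_0S\ge\frac W4-256c_0R\sigma\ge\frac{W-R\sigma}4 .$$

Again division by $16$ leaves a constant above $c_0$.

*Regret.* With the same blocks, let $h_t=F$ and $l_t=-\xi_ty_{i(t)}$. The learner's expected loss is zero. The benchmark $(0,0,Y_t)$ has loss $-b\sqrt n\le-W/2$, and normalization gives $W/32$. □

The logarithm in Theorem 3 cannot be removed. In the next construction, the adversary attacks the repayment options one time scale after another, and all the resulting charges fall on the same constraint.

**Theorem 5** (The gap is exact). *Let $T=16^K$ for an integer $K\ge1$. Let $m=2$, $P=P_0=0$, $R\ge T/4$ and*

$$N(v)=\max\{|v_1|/T^{1/4},\ |v_2|/T^{1/2}\}.$$

*For every algorithm there is an instance in dimension $T+K$, satisfying Assumptions 1 and 2, with $\Gamma\le256$ and $\mathbb E\,N(\mathrm{Vio})\ge\sqrt K/96$.*

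*Proof.* Put $b=2^K=T^{1/4}$, and $x_i=2^{-i}$ for $0\le i<K$. Actions are pairs $(w,y)\in\mathbb R_+^K\times\mathbb R^T$ with $\sum_iw_i\le1$ and $\|y\|\le1$. All losses are zero.

For $j=0,\dots,K-1$ in turn, phase $j$ lasts $n_j=b^24^j$ rounds. These lengths sum to less than $T$. Put $\varepsilon_j=x_j/(3b\sqrt K)$. In phase $j$, with independent uniform signs $\xi_t$, let

$$h_{t,1}=\varepsilon_j-\frac1b\sum_{i\le j}w_ix_i-\xi_ty_t,\qquad h_{t,2}=\sum_iw_ix_i^2 .$$

After the phases, let $h_{t,1}=-b^{-1}\sum_iw_ix_i$ and keep $h_{t,2}$.

*Margins.* Take $w=0$, with $y_t=\xi_t\varepsilon_j$ in phase $j$ and $y_t=0$ after the phases. This point is always feasible, and $\|y\|^2=\sum_jn_j\varepsilon_j^2=1/9$.

Now let $w$ be the $i$-th unit vector, and add $\xi_tx_i/b$ to $y_t$ in the phases $j<i$. The added vector has squared norm $\sum_{j<i}4^{j-i}\le1/3$, so $\|y\|\le1/3+1/\sqrt3<1$. This point has margins $(x_i/b,-x_i^2)$ in all rounds.

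*The value of $\Gamma$.* Since $R\ge T/4$, we have $\sqrt T-R\sigma\le\min\{\sqrt T,1/\sigma\}$. So $\psi=\min\{\sqrt T,1/\sigma\}$. Also, $N^*(q)=q_1b+q_2b^2\ge\max\{b,q_2b^2\}$.

If $q_2\ge1/4$, then $\psi(q)\le b^2\le4N^*(q)$. Otherwise choose the largest $x_i$ with $q_2bx_i\le1/2$, which exists because $x_{K-1}=2/b$. Then $1/x_i\le\max\{1,4q_2b\}$. After normalization,

$$\sigma(q)\ge\frac{x_i}{16b}(q_1-q_2bx_i)\ge\frac{x_i}{64b}.$$

Hence $\psi(q)\le256N^*(q)$ for all choices of signs.

*The violation.* Since $x_i\ge x_j$ for $i\le j$, each round of phase $j$ satisfies

$$\mathbb E\big[bx_jh_{t,1}(a_t)+h_{t,2}(a_t)\big]\ge bx_j\varepsilon_j .$$

The right side sums to $b^2/(3\sqrt K)$ over each phase. The coefficients $bx_j$ decrease in time and start at $b$. Summation by parts therefore bounds the total of the first terms by $b\,\mathrm{Vio}_1$. Thus

$$2b^2\,\mathbb E\,N(\mathrm{Vio})\ge\mathbb E[b\,\mathrm{Vio}_1+\mathrm{Vio}_2]\ge b^2\sqrt K/3 .$$

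Divide by $16$, and fix signs that attain at least the average. □

### 4.4. Performance characterization

Theorems 3 and 4, with $N(v)=\max_k|v_k|/B_k$, give the achievable region.

**Corollary 1.** *Let Assumptions 1 and 2 hold, let $R\ge W$, and let $B_1,\dots,B_m>0$.*

*(a) If $\langle q,B\rangle\ge\psi(q)$ for all $q\in\Delta$, then Algorithm 2 has $\mathrm{Reg}\le12R$ and $\mathrm{Vio}_k=O(B_k\sqrt{\log T})$ for all $k$.*

*(b) If some algorithm guarantees $\mathrm{Reg}\le c_0R$ and $\mathrm{Vio}\preceq c_0B$ on the instances of Theorem 4, then $\langle q,B\rangle\ge\psi(q)$ for all $q\in\Delta$.*

When margins are known, Theorem 2 can avoid the logarithm. For any $\mu_j,\mu_*\in\Lambda$, the singletons

$$\mathcal C_j=\{4^j[\theta_j\mathbf 1-\mu_j]_+\},\qquad\mathcal C_*=\{[W\mathbf 1-R\mu_*]_+\} \tag{6}$$

give valid trackers.

**Corollary 2** (Each constraint gets its own rate). *Let Assumption 1 hold, with $P_0=0$ and $R\ge W$. Suppose that some unknown point has known margins $\lambda_1,\dots,\lambda_m\ge0$. Then Algorithm 1 attains $\mathrm{Reg}\le12R$ and, for all $k$,*

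$$\mathrm{Vio}_k\le O\big(\min\{\sqrt T,1/\lambda_k\}\big)+L\,[W-R\lambda_k]_+ .$$

*Proof.* Use (6) with $\mu_j=\mu_*=(\lambda_k)_k$. Then $c_{j,k}\le8\cdot2^j$, and $c_{j,k}=0$ once $2^j\ge8/\lambda_k$. Sum the geometric series in Theorem 2. □

**Corollary 3** (Conflicting margins). *Let Assumptions 1 and 2 hold with $P_0=0$. Suppose that some point has a known margin $\lambda\in(0,1]$ on a known set $S$ of constraints, while possibly violating the others. Then Algorithm 1 attains*

$$\mathrm{Reg}\le\frac{12W}{\lambda},\qquad \mathrm{Vio}_k=O\Big(\frac1\lambda\Big)\ \ (k\in S),\qquad \mathrm{Vio}_k=O\Big(\frac{W\sqrt{\log T}}\lambda\Big)\ \ (k\notin S).$$

*Proof.* Let $\nu$ equal $\lambda$ on $S$ and $-1$ elsewhere. The segment from $0$ to $\nu$ lies in $\Lambda$. Use (6) with $R=W/\lambda$, $\mu_*=\nu$ and $\mu_j=\min\{1,\theta_j/\lambda\}\nu$. On $S$, the charges are those of Corollary 2. Off $S$, we have $c_{j,k}\le16\cdot2^j/\lambda$ and $c_{*,k}\le2W/\lambda$. □

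**Remark 2.** The factor $1/\lambda$ off $S$ is necessary. For $g^0(z)=(-\lambda z,z)$ on $[0,1]$, the vector $q\propto(1,\lambda)$ has $\sigma(q)=0$. Theorem 4 then forces $\mathrm{Vio}_1+\lambda\mathrm{Vio}_2=\Omega(\sqrt T)$. The bound rises to $\Omega(W)$ if the regret must be at most $c_0R$ with $R<T$.

**Remark 3.** The whole shape of $\Lambda$ matters. Take $\lambda=T^{-1/4}$ in Remark 2 and require $\mathrm{Vio}_1=O(T^{1/4}\sqrt{\log T})$. Then $\mathrm{Vio}_2=\Omega(T^{3/4})$. The margins exhibited in Theorem 5 have the same two endpoints up to a constant factor, but lie on a parabola. For them, Theorem 3 gives $\mathrm{Vio}_2=O(\sqrt{T\log T})$ under the same requirement.

## 5. Conclusion

In the dimension-free setting, the value of slack is governed by the support function of the margin set, through formula (2). The two cases of [1] correspond to the margin sets generated by $\lambda\mathbf 1$ and by $0$. One algorithm attains the formula for every margin set, up to a factor $\sqrt{\log T}$ that is optimal in the worst case.

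Three limitations remain. The lower bounds use dimension above $T$, so the region in fixed dimension is not determined here. The algorithm takes the path-length bounds as inputs. Finally, for an individual margin set, we do not determine where the optimum lies between $\Gamma$ and $\Gamma\sqrt{\log T}$.
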